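\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ES}{ES}

\begin{document}

\title{Attainable Laws and Explicit Optimal Quotes for Complete
Limit-Order Liquidation Net of Price Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider liquidation by sequential limit orders with an exponential fill
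intensity, a deterministic drift signal and a general running inventory penalty.
Explicit optimal quotes are known for expected wealth and for CARA utility, and
they all come from one triangular linear system. We ask which distributions of
proceeds a trader can produce at all. Suppose that quotes are unrestricted, that
an incomplete liquidation counts as the worst outcome, and that proceeds are
measured net of the Brownian price noise. Then a law $F$ is attainable if and only
if $\int_0^1\exp\{k(F^{-1}-F_0^{-1})\}\dd u\le1$. Here $k$ is the price
sensitivity of the fill intensity and $F_0$ is a reflected Gamma law, of which the
triangular system fixes only the location. Every attainable law is produced by an
explicit quote. In this setting we obtain explicit optimal quotes for general
smooth concave utilities satisfying a mild growth condition, for the probability of
reaching a target, for expected shortfall, and for mean--variance. Conversely, if
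price noise is left unhedged or the terminal penalty is finite, then linear and
CARA utilities are the only smooth concave utilities whose one-unit HJB equation
separates in this way.
\end{abstract}

\noindent{\bf Keywords:} Optimal execution; optimal quoting; fill risk; attainable
distributions; quantile formulation; expected utility; expected shortfall; explicit
solutions.

\section{Introduction}

A trader who sells with limit orders chooses prices but cannot choose execution
times. The proceeds are therefore random even when the reference price is known in
advance or its fluctuations are hedged. This fill risk distinguishes optimal
quoting from optimal scheduling in the sense of Almgren and Chriss \cite{AC}. How
it should be managed depends on the trader's criterion, which may be a utility
function, a revenue target or a measure of tail risk.

Explicit solutions mostly rely on the exponential fill intensity of Avellaneda and
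Stoikov \cite{AS}. Bayraktar and Ludkovski \cite{BL} treat a risk-neutral seller.
Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLF} reduce the CARA problem to a
triangular linear system and study its limit under an infinite terminal penalty.
Yu \cite{Yu}, whose model we use, shows that four criteria lead to such a system:
expected wealth and CARA utility, each with or without a running penalty. Barzykin
et al.\ \cite{BBNT} add passive price impact for the same two types of preferences.
The situation is similar in the dynamic pricing model of Gallego and van Ryzin
\cite{GvR}. Exponential utility is tractable \cite{LS,Sch}, while revenue targets
have been studied through optimality conditions and numerical methods \cite{LMN}.
We know of no explicit solution in either literature for a general utility function
or a tail criterion.

This paper asks a question that precedes the choice of a criterion: \emph{which
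probability laws of the proceeds can be produced by some quoting strategy?} We
answer it for a deterministic signal and unrestricted quotes, when liquidation must
be complete and proceeds are measured net of price noise. The attainable laws are
exactly those that satisfy one budget inequality, and each is produced by an
explicit quote (Theorem~\ref{thm:main}). The budget is the solution of the
triangular system. That system recurs across criteria because it controls an
exponential moment of \emph{every} strategy, optimal or not.

In this setting, any criterion that depends only on the law of the proceeds becomes
a static problem with one constraint. We solve four such problems:
\[
\begin{array}{ll}
\text{(A) general concave expected utility,}&\text{(B) probability of reaching a target,}\\[0.2em]
\text{(C) expected shortfall,}&\text{(D) mean--variance.}
\end{array}
\]
Each optimal quote is the risk-neutral quote plus an explicit correction. Under
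complete liquidation, all four criteria of \cite{Yu} are instances of (A). We also
find that the risk-neutral proceeds have a reflected Gamma law whatever the signal,
and that all traders agree on the cash value of a change in the signal or the
deadline.

The two main restrictions cannot simply be dropped. With unhedged price noise, or
with a finite terminal penalty, the separation of market and preferences already
fails for one unit unless the utility is linear or CARA
(Theorem~\ref{thm:rigid}, for smooth concave utilities). In that sense the list of
criteria in \cite{Yu} is complete. Feys \cite{Feys} singles out CARA preferences by
a different route, from axioms that include cash additivity and time consistency.

Replacing a control problem by a budget constraint is the idea of the martingale
method in complete markets \cite{CH}. Its distributional form is due to Dybvig
\cite{Dyb} and was developed in \cite{HZ}; Case B parallels quantile hedging
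\cite{FL}. Carr and Sturm \cite{CS} study attainable laws when the control is the
time of a single sale. What is new here is that limit-order liquidation has an
exact budget constraint, although there is no instrument with which to trade fill
risk and the control changes the law of the fills.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:solution} states the
main theorem and solves the four problems, and Section~\ref{sec:verification}
proves the theorem. Section~\ref{sec:comparison} compares the quotes with the known
ones. Section~\ref{sec:asymptotics} treats large inventories and large finite
penalties, Section~\ref{sec:numerics} gives numerical values, and
Section~\ref{sec:conclusion} concludes. Two proofs are in the appendix.

\section{The model and control problems}\label{sec:model}

A trader holds $n\ge1$ units and has a deadline $T>0$. The reference price $M$, the
inventory $Q$ and the cash $X$ follow
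\[
\dd M_t=g(t)\dd t+\sigma\dd W_t,\qquad Q_t=n-N_t,\qquad
\dd X_t=(M_t-a+b\delta_t)\dd N_t,
\]
with deterministic initial values. Here $g$ is the drift predicted by the signal,
$\delta$ is the quote depth, and the counting process $N$ of fills has compensator
\begin{equation}\label{eq:clock}
\Lambda_t=\int_0^t\lambda e^{-\kappa\delta_u}\one_{\{Q_{u-}>0\}}\dd u .
\end{equation}
We call $\Lambda$ the \emph{fill clock}.

\begin{ass}\label{ass}
The following conditions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\lambda,\kappa,b>0$ and $a,\sigma\ge0$. The running penalty
$J:\{0,\dots,n\}\to\R$ satisfies $J(0)=0$.
\item The function $g:[0,T]\to\R$ is deterministic and continuous.
\item A \emph{strategy} consists of a filtered probability space satisfying the
usual conditions, a Brownian motion $W$, a predictable process $\delta$ with values
in $(-\infty,\infty]$, and a counting process $N\le n$ with $N_0=0$ and compensator
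\eqref{eq:clock}. The value $\delta=\infty$ means that no order is posted.
\end{enumerate}
\end{ass}

Strategies may thus be randomized and path dependent. Since
$\E\Lambda_T=\E N_T\le n$, the clock is finite. Almost surely $\delta$ is finite at
every fill. We write
\[
k=\kappa/b,\qquad \Psi(t,q)=g(t)q-J(q),\qquad C=\lambda e^{-ka-1}.
\]
The marked-to-market wealth, net of the running penalty and of price noise, is
\begin{align*}
Z_t&=X_t+Q_tM_t-\int_0^tJ(Q_u)\dd u-\sigma\int_0^tQ_{u-}\dd W_u\\
&=Z_0+\int_0^t\Psi(u,Q_u)\dd u+\int_0^t(b\delta_u-a)\dd N_u .
\end{align*}
The \emph{net proceeds} are
\[
Y=Z_T\ \text{ if }Q_T=0,\qquad Y=-\infty\ \text{ if }Q_T>0 .
\]
A law on $[-\infty,\infty)$ is \emph{attainable} if it is the law of $Y$ under some
strategy. We identify a law with its distribution function $F$, and put
$F^{-1}(u)=\inf\{y\in\R:F(y)>u\}$ for $0<u<1$.

\begin{remark}[Price noise]\label{rem:noise}
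The variable $Y$ is the actual penalized revenue if $\sigma=0$ or if the exposure
to $W$ is hedged. For the criteria of \cite{Yu}, removing the noise loses nothing.
For expected wealth, the noise has mean zero. For CARA utility with coefficient
$\gamma$, the Girsanov transformation with kernel $-\gamma\sigma Q_-$ preserves
\eqref{eq:clock} and replaces the noise by the extra running penalty
$\frac12\gamma\sigma^2q^2$. When the fills and quotes are independent of $W$, as
they are for the strategies constructed below, conditioning on them gives the same
replacement without a change of measure.
\end{remark}

\begin{remark}[Complete liquidation]
The definition of $Y$ corresponds to an infinite terminal penalty. In \cite{GLF,Yu}
quotes are bounded below, so completion cannot be guaranteed, and \cite{GLF} treats
this case as a limit. Under (A3) it is a well-defined control problem.
Proposition~\ref{prop:penalty} relates it to finite penalties.
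\end{remark}

We maximize each of the following criteria, evaluated at time zero.

\paragraph{Case A: Expected utility.} The criterion is $\E U(Y)$, where
$U\in C^1(\R)$ is concave, $U'>0$, $U(-\infty)=-\infty$, and
\begin{equation}\label{eq:growth}
\int_{-\infty}^0e^{ky}\bigl(\log^+U'(y)\bigr)^n\dd y<\infty .
\end{equation}
This holds, for instance, whenever $\log U'$ grows at most polynomially.

\paragraph{Case B: Revenue target.} The criterion is $\PP(Y\ge y)$ for a given
$y\in\R$.

\paragraph{Case C: Expected shortfall.} The criterion is
$\ES_p(Y)=p^{-1}\int_0^pF^{-1}(u)\dd u$, the mean of the worst fraction
$p\in(0,1)$ of outcomes.

\paragraph{Case D: Mean--variance.} The criterion is $\E Y-\frac\chi2\Var Y$ with
$\chi>0$. It equals $-\infty$ unless $Y$ is square integrable.

\section{Solution to the optimal control problems}\label{sec:solution}

\subsection{A common budget constraint}

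Let $w$ solve the triangular system of \cite{GLF,Yu},
\begin{equation}\label{eq:tri}
\partial_tw(t,q)+k\Psi(t,q)w(t,q)+Cw(t,q-1)=0,\qquad 1\le q\le n,
\end{equation}
with $w(t,0)=1$ and $w(T,q)=0$ for $q\ge1$. Variation of constants gives, with
$t_0=t$,
\begin{equation}\label{eq:w}
w(t,q)=C^q\int_{t<t_1<\dots<t_q<T}
\exp\Bigl\{k\sum_{i=1}^q\int_{t_{i-1}}^{t_i}\Psi(u,q-i+1)\dd u\Bigr\}
\dd t_1\cdots\dd t_q ,
\end{equation}
which is positive for $t<T$. For constant $g$ this is one of the divided differences
computed in \cite{Yu}. The risk-neutral value and quote are
\[
V_0=Z_0+\frac1k\log w(0,n),\qquad
\delta^0(t,q)=\frac ab+\frac1\kappa\Bigl(1+\log\frac{w(t,q)}{w(t,q-1)}\Bigr).
\]

We next fix notation for the Gamma$(n,1)$ law. Put
\[
\pi_j(r)=e^{-r}\frac{r^j}{j!},\qquad S_n(r)=\sum_{j=0}^{n-1}\pi_j(r).
\]
A Gamma$(n,1)$ variable $\Gamma$ has density $\pi_{n-1}$ and tail $S_n$. Define
$r_u$ by $S_n(r_u)=u$. Let $F_0$ be the law of $V_0+(n-\Gamma)/k$, so that
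$F_0^{-1}(u)=V_0+(n-r_u)/k$.

A \emph{profile} is a nonincreasing function
$\varphi:(0,\infty)\to[-\infty,\infty)$. Every law $F$ on $[-\infty,\infty)$ is the
law of $\varphi(\Gamma)$ for the profile $\varphi=F^{-1}\circ S_n$, and this profile
is unique up to a null set. With a profile we associate
\begin{equation}\label{eq:f}
f_0=e^{k\varphi},\qquad
f_q(r)=\int_r^\infty f_{q-1}(s)\dd s
=\int_r^\infty\frac{(s-r)^{q-1}}{(q-1)!}e^{k\varphi(s)}\dd s,\quad 1\le q\le n.
\end{equation}
The substitution $u=S_n(r)$ gives
\begin{equation}\label{eq:subst}
\int_0^1e^{k(F^{-1}(u)-F_0^{-1}(u))}\dd u
=\E e^{k(\varphi(\Gamma)-V_0)+\Gamma-n}=e^{-kV_0-n}f_n(0).
\end{equation}
We call the profile \emph{tight} if this number equals one.

\begin{theorem}[Attainable laws]\label{thm:main}
Under Assumption~\ref{ass}, the net proceeds have the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every strategy there is a Gamma$(n,1)$ variable $\Gamma$, on an extension
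of the probability space, such that $\Gamma=\Lambda_T$ on $\{Q_T=0\}$ and
\begin{equation}\label{eq:budget}
\E e^{k(Y-V_0)+\Gamma-n}\le1 .
\end{equation}
\item A law $F$ on $[-\infty,\infty)$ is attainable if and only if
\begin{equation}\label{eq:main}
\int_0^1\exp\bigl\{k\bigl(F^{-1}(u)-F_0^{-1}(u)\bigr)\bigr\}\dd u\le1 .
\end{equation}
\item For every tight profile $\varphi$ there is a strategy with
\begin{equation}\label{eq:quote}
\delta_t=\delta^0(t,q)+\frac1\kappa\log\frac{f_{q-1}(\Lambda_t)}{f_q(\Lambda_t)},
\qquad q=Q_{t-}\ge1,\quad 0<t<T,
\end{equation}
under which $Y=\varphi(\Gamma)$ almost surely, with $\Gamma$ as in (i). Along this
strategy,
\begin{equation}\label{eq:conserved}
f_{Q_t}(\Lambda_t)=e^{kZ_t+Q_t}\,w(t,Q_t),\qquad 0\le t<T .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:verification}. The quote \eqref{eq:quote} combines
two triangular systems. The market enters through \eqref{eq:tri}, which runs in
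calendar time. The chosen law enters through $f_q'+f_{q-1}=0$, which runs in the
fill clock. Solving \eqref{eq:conserved} for $\Lambda_t$ turns the quote into a
feedback function of time, wealth and inventory.

\begin{corollary}[Separation]\label{cor:sep}
Under $\delta^0$ the net proceeds are $V_0+(n-\Gamma)/k$, with mean $V_0$ and
variance $n/k^2$. The set of attainable laws of $k(Y-V_0)$ depends only on $n$.
Hence, for every criterion that depends only on the law of $Y$, a change in
$(g,J,T,\lambda,a)$ is equivalent to a cash payment equal to the resulting change
in $k^{-1}\log w(0,n)$.
\end{corollary}

\begin{proof}
For $\varphi(r)=V_0+(n-r)/k$, every $f_q(r)$ equals $e^{kV_0+n-r}$. This profile is
tight and \eqref{eq:quote} reduces to $\delta^0$. The other statements follow from
\eqref{eq:main}.
\end{proof}

Three of the four cases rest on the following consequence of the budget.

\begin{lemma}[Optimality test]\label{lem:test}
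Let $\varphi$ be a finite tight profile. Take a strategy with $Y>-\infty$ almost
surely, let $\Gamma$ be as in Theorem~\ref{thm:main}(i), and put
\[
Y^*=\varphi(\Gamma),\qquad D=e^{k(Y^*-V_0)+\Gamma-n}.
\]
Then $\E D=1$ and $\E[D(Y-Y^*)]\in[-\infty,0]$.
\end{lemma}

\begin{proof}
By \eqref{eq:subst}, tightness means $\E D=1$. Moreover
$kD(Y-Y^*)\le De^{k(Y-Y^*)}-D$. By \eqref{eq:budget}, the right side is integrable
with mean at most zero.
\end{proof}

By \eqref{eq:budget}, $Y^+$ is always integrable. In Cases A, C and D, a strategy
with $\PP(Y=-\infty)>0$ therefore has value $-\infty$ and can be ignored.

\subsection{Optimal solution to Case A}

The function $\xi(y)=ky-\log U'(y)$ is an increasing bijection of $\R$, and its
inverse $\Theta$ is Lipschitz because $U$ is concave. Put
\[
B_0(s)=e^{k\Theta(s)},\qquad
B_q(s)=\int_{-\infty}^sB_{q-1}(r)\dd r
=\frac k{q!}\int_\R e^{ky}\bigl((s-\xi(y))^+\bigr)^q\dd y .
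\]
By \eqref{eq:growth}, $B_0,\dots,B_n$ are increasing bijections from $\R$ onto
$(0,\infty)$. They depend only on $U$ and $k$. Fubini's theorem gives
\begin{equation}\label{eq:Bconv}
B_j(s)=\int_0^\infty\frac{r^j}{j!}B_0'(s-r)\dd r,\qquad
B_{j+1}(s)=\int_0^\infty\frac{r^j}{j!}B_0(s-r)\dd r,\qquad 0\le j<n.
\end{equation}

\begin{proposition}[Optimal quote in Case A]\label{prop:A}
An optimal quote in the state $Z_{t-}=z$, $Q_{t-}=q$ is
\begin{equation}\label{eq:quoteA}
\delta^U(t,z,q)=\delta^0(t,q)+\frac1\kappa\log\frac{B_{q-1}(s)}{B_q(s)},
\qquad s=B_q^{-1}\bigl(e^{kz+q}w(t,q)\bigr).
\end{equation}
With $s_0=B_n^{-1}(e^{kV_0+n})$, it produces $Y=\Theta(s_0-\Gamma)$, and the optimal
value is
\begin{equation}\label{eq:valueA}
v^U=U(\Theta(s_0))-\frac{e^{-s_0}}k\sum_{j=0}^{n-1}B_j(s_0).
\end{equation}
\end{proposition}

\begin{proof}
For $\varphi(r)=\Theta(s_0-r)$ we have $f_q(r)=B_q(s_0-r)$. The profile is tight by
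the choice of $s_0$, and \eqref{eq:quote}--\eqref{eq:conserved} give
\eqref{eq:quoteA}.

The identity $\xi(\Theta(s))=s$ reads $U'(\Theta(s))=e^{-s}B_0(s)$. Hence
$(U\circ\Theta)'(s)=e^{-s}B_0'(s)/k$ almost everywhere, and by \eqref{eq:Bconv},
\[
U(\Theta(s_0))-\E U(Y^*)=\frac1k\int_0^\infty S_n(r)e^{r-s_0}B_0'(s_0-r)\dd r
=\frac{e^{-s_0}}k\sum_{j=0}^{n-1}B_j(s_0).
\]
The same identity gives $U'(Y^*)=\mu D$ with $\mu=e^{kV_0+n-s_0}$. For any other
strategy, concavity yields $U(Y)\le U(Y^*)+\mu D(Y-Y^*)$, and
Lemma~\ref{lem:test} gives $\E U(Y)\le v^U$.
\end{proof}

\subsection{Optimal solution to Case B}

\begin{proposition}[Optimal quote in Case B]\label{prop:B}
The largest probability of reaching the target $y$ is
\[
\max\PP(Y\ge y)=1-S_n(c),\qquad c=\bigl(n!\,e^{k(V_0-y)+n}\bigr)^{1/n}.
\]
It is attained by the feedback quote
\begin{equation}\label{eq:quoteB}
\delta(t,z,q)=\frac ab+\frac{y-z}{bq}
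+\frac1\kappa\log\frac{q\,w(t,q)}{w(t,q-1)\,(q!\,w(t,q))^{1/q}} .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that a strategy has $\PP(Y\ge y)=1-S_n(c')$ with $c'\in[0,\infty]$. Its
profile is at least $y$ on $(0,c')$, so
$e^{ky}(c')^n/n!\le f_n(0)\le e^{kV_0+n}$. Thus $c'\le c$.

The profile equal to $y$ on $(0,c)$ and to $-\infty$ elsewhere is tight and attains
the bound. For $r<c$ it has $f_q(r)=e^{ky}(c-r)^q/q!$, so the ratio in
\eqref{eq:quote} is $q/(c-\Lambda_t)$. By \eqref{eq:conserved},
$(c-\Lambda_t)^q=q!\,e^{k(z-y)+q}w(t,q)$. Substitution gives \eqref{eq:quoteB}.
\end{proof}

\begin{remark}[A fixed price is optimal]
If $J=0$, then $w(t,q)=w(t,1)^q/q!$, as one checks in \eqref{eq:tri}, and the
logarithm in \eqref{eq:quoteB} vanishes. If also $\sigma=0$, the execution price
$M_t-a+b\delta_t$ equals $(y-X_{t-})/Q_{t-}$, which stays equal to $(y-X_0)/n$.
Whatever the signal, no dynamic strategy then has a better chance of selling
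everything and reaching the target than this fixed price.
\end{remark}

\subsection{Optimal solution to Case C}

\begin{proposition}[Optimal quote in Case C]\label{prop:C}
Let $c$ solve $S_{n+1}(c)=p$. Then
\[
\max\ES_p(Y)=V_0+\frac1k\Bigl(\log\frac1p-\frac{c\,\pi_n(c)}p\Bigr),
\]
and an optimal quote is
\[
\delta_t=\delta^0(t,q)+\frac1\kappa
\log\frac{S_q((c-\Lambda_t)^+)}{S_{q+1}((c-\Lambda_t)^+)},\qquad q=Q_{t-}.
\]
\end{proposition}

\begin{proof}
Take $\varphi(r)=V_0+k^{-1}(n-\log p-\max\{r,c\})$. Then
$D=p^{-1}e^{-(c-\Gamma)^+}$ has mean $(\pi_n(c)+S_n(c))/p=1$, so $\varphi$ is tight.
Induction in \eqref{eq:f} gives $f_q(r)=p^{-1}e^{kV_0+n-r}S_{q+1}((c-r)^+)$, and
hence the stated quote.

We may assume that $Y$ is integrable, since otherwise $\ES_p(Y)=-\infty$. We use the
standard formula $\ES_p(Y)=\max_m\{m-p^{-1}\E(m-Y)^+\}$; see \cite[Chapter~4]{FS}.
Since $0\le D\le1/p$ and $\E D=1$, it implies $\ES_p(Y)\le\E[DY]$. Moreover
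$Y^*\le\varphi(c)$, and $D=1/p$ wherever this inequality is strict. By
Lemma~\ref{lem:test},
\[
\ES_p(Y)\le\E[DY^*]=\varphi(c)-p^{-1}\E(\varphi(c)-Y^*)^+\le\ES_p(Y^*).
\]
Taking $Y=Y^*$ shows that $\ES_p(Y^*)=\E[DY^*]$. The value follows from
\[
\E[D\max\{\Gamma,c\}]=\frac{c\,\pi_n(c)+nS_{n+1}(c)}p=\frac{c\,\pi_n(c)}p+n.\qedhere
\]
\end{proof}

This trader quotes below $\delta^0$ until the fill clock reaches $c$, and uses
$\delta^0$ afterwards. If she finishes before the clock reaches $c$, her net
proceeds are exactly $\varphi(c)$, regardless of when the fills occur.

\subsection{Optimal solution to Case D}

Let $\omega(x)>0$ solve $\omega+\log\omega=x$, so that $\omega(x)$ is the Lambert
function evaluated at $e^x$. It increases from $0$ to $\infty$ and is Lipschitz.
Hence there is a unique $c\in\R$ with $\E\omega(\Gamma-c)=k/\chi$.

\begin{proposition}[Optimal quote in Case D]\label{prop:D}
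The mean--variance criterion is maximized by the quote \eqref{eq:quote} with profile
\[
\varphi(r)=V_0+\frac1k\Bigl(n-c+\log\frac\chi k-\omega(r-c)\Bigr).
\]
\end{proposition}

\begin{proof}
Here $D=(\chi/k)\,\omega(\Gamma-c)$. Thus $\varphi$ is tight, $Y^*$ is square
integrable, and $D=1-\chi(Y^*-\E Y^*)$. For square-integrable $Y$, the criterion at
$Y$ minus the criterion at $Y^*$ therefore equals
\[
\E[D(Y-Y^*)]-\frac\chi2\Var(Y-Y^*),
\]
which is at most zero by Lemma~\ref{lem:test}.
\end{proof}

\section{Verification and admissibility}\label{sec:verification}

We first show that the triangular system controls every strategy. We then identify
the law of the fill clock and construct the strategy \eqref{eq:quote}.

\begin{lemma}[The quote cancels]\label{lem:cancel}
Let $G_0,\dots,G_n\ge0$, and let $v$ solve \eqref{eq:tri} with $v(t,0)=G_0$ and
$v(T,q)=G_q$. For every strategy,
\[
\E\bigl[G_{Q_T}\,e^{kZ_T+\Lambda_T-N_T}\bigr]\le e^{kZ_0}v(0,n).
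\]
\end{lemma}

\begin{proof}
Variation of constants shows that $v\ge0$. Put $P_t=e^{kZ_t+\Lambda_t-N_t}$ and
$L_t=P_tv(t,Q_t)$. The process $L$ is constant once $Q=0$. On $\{Q_{t-}=q\ge1\}$,
equation \eqref{eq:tri} gives
\[
\dd L_t=P_{t-}\bigl(\lambda e^{-\kappa\delta_t}v(t,q)-Cv(t,q-1)\bigr)\dd t
+H_t\dd N_t,
\]
where
\[
H_t=P_{t-}\bigl(e^{\kappa\delta_t-ka-1}\one_{\{\delta_t<\infty\}}v(t,q-1)
-v(t,q)\bigr).
\]
For every finite $\delta$ we have
$\lambda e^{-\kappa\delta}\cdot e^{\kappa\delta-ka-1}=C$. Therefore
\[
\dd L_t=H_t(\dd N_t-\dd\Lambda_t)-CP_{t-}v(t,q-1)\one_{\{\delta_t=\infty\}}\dd t .
\]
The process $H$ is predictable, and
$\int_0^T|H|\dd\Lambda\le\sup_tP_t\,\|v\|_\infty(CT+\Lambda_T)<\infty$ almost surely.
The first term is thus a local martingale \cite[Chapter~II]{Bre}. So $L$ is a
nonnegative local supermartingale, and Fatou's lemma gives $\E L_T\le L_0$.
\end{proof}

The next lemma is a case of the classical time change of a point process into a
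Poisson process. We include its short proof.

\begin{lemma}[Law of the fill clock]\label{lem:gamma}
Given a strategy, let $E_1,\dots,E_n$ be standard exponential variables,
independent of each other and of the strategy. Then
$\Gamma=\Lambda_T+\sum_{i=1}^{Q_T}E_i$ has the Gamma$(n,1)$ law.
\end{lemma}

\begin{proof}
For $s>0$, the process $(1+s)^{N_t}e^{-s\Lambda_t}$ is the stochastic exponential of
$s(N-\Lambda)$. It is bounded, so it is a martingale. Hence
$\E e^{-s\Gamma}=\E[e^{-s\Lambda_T}(1+s)^{N_T-n}]=(1+s)^{-n}$.
\end{proof}

\begin{proposition}[Admissibility]\label{prop:adm}
For every tight profile, the strategy described in Theorem~\ref{thm:main}(iii)
exists. Its fills and quotes can be taken independent of $W$.
\end{proposition}

\begin{proof}
\emph{Preliminaries.} Let $\bar r=\sup\{r:f_0(r)>0\}\in(0,\infty]$. Since
$f_n(0)<\infty$ and $(s-r)^{q-1}\le r^{q-n}s^{n-1}$ for $s\ge r>0$, all $f_q$ are
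finite on $(0,\infty)$. They are positive and nonincreasing on $(0,\bar r)$. For
$q\ge1$ it follows that $f_q$ is strictly decreasing and locally bi-Lipschitz on
$(0,\bar r)$, with limit zero at $\bar r$. Also, $f_n$ is continuous at zero.

The fill intensity of the risk-neutral quote is
\begin{equation}\label{eq:ell}
\ell(t,q)=\lambda e^{-\kappa\delta^0(t,q)}=C\,\frac{w(t,q-1)}{w(t,q)}
=-\partial_t\log w(t,q)-k\Psi(t,q).
\end{equation}
It is positive and continuous on $[0,T)$. Since $w(T,q)=0$, we have
$\int_t^T\ell(u,q)\dd u=\infty$.

\emph{Construction.} Let $\Gamma_1<\dots<\Gamma_n$ be the first arrival times of a
unit Poisson process independent of $W$, and put $\Gamma_0=\tau_0=0$. Suppose that
$i<n$, that the $i$th fill time $\tau_i<T$ has been defined, and that
$\Gamma_i<\bar r$. With $q=n-i$, define $R_i$ by
\begin{equation}\label{eq:R}
f_q(R_i(t))=f_q(\Gamma_i)\exp\Bigl\{-\int_{\tau_i}^t\ell(u,q)\dd u\Bigr\},
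\qquad \tau_i\le t<T .
\end{equation}
Then $R_i$ is a continuous increasing bijection from $[\tau_i,T)$ onto
$[\Gamma_i,\bar r)$. It is locally Lipschitz on $(\tau_i,T)$, so it is the integral
of its derivative. Outside a countable set,
\begin{equation}\label{eq:Rprime}
R_i'(t)=\ell(t,q)\,\frac{f_q(R_i(t))}{f_{q-1}(R_i(t))}.
\end{equation}
If $\Gamma_{i+1}<\bar r$, put $\tau_{i+1}=R_i^{-1}(\Gamma_{i+1})$. Otherwise put
$\tau_{i+1}=\infty$ and stop. Let $N$ count the fill times.

On the event that $i$ fills occur, $(\tau_1,\dots,\tau_i)$ and
$(\Gamma_1,\dots,\Gamma_i)$ determine each other. Hence
\[
\PP(\tau_{i+1}>t\mid\tau_1,\dots,\tau_i)=e^{-(R_i(t)-\Gamma_i)},\qquad\tau_i\le t<T.
\]
In its own filtration, the compensator of a point process is the integral of its
conditional hazard rate \cite[Chapter~III]{Bre}. Adding the independent process $W$
to the filtration does not change it. So the compensator is $\Lambda_t=R_i(t)$
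between the $i$th fill and the next. By \eqref{eq:ell} and \eqref{eq:Rprime}, it has
the form \eqref{eq:clock} with $\delta$ given by \eqref{eq:quote}. We set
$\delta=\infty$ at times $0$ and $T$ and after liquidation. This process is
predictable, being a Borel function of $(t,Q_{t-},\Lambda_t)$. We have thus
constructed a strategy.

\emph{Proceeds.} Identity \eqref{eq:conserved} holds at $t=0$ by tightness. Between
fills, both sides have logarithmic derivative $-\ell(t,q)$, by \eqref{eq:R} and
\eqref{eq:ell}. At a fill from level $q$, the right side is multiplied by
\[
e^{\kappa\delta_t-ka-1}\,\frac{w(t,q-1)}{w(t,q)}
=e^{\kappa(\delta_t-\delta^0(t,q))}=\frac{f_{q-1}(\Lambda_t)}{f_q(\Lambda_t)},
\]
and so is the left side. This proves \eqref{eq:conserved}.

Put $\Gamma=\Gamma_n$. If $\Gamma<\bar r$, all units are sold before $T$ and
$\Lambda_T=\Gamma$, so \eqref{eq:conserved} gives $e^{kY}=f_0(\Gamma)$. If
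$\Gamma>\bar r$, some unit is unsold and $Y=-\infty=\varphi(\Gamma)$. Thus
$Y=\varphi(\Gamma)$ almost surely, and \eqref{eq:budget} holds with equality by
\eqref{eq:subst}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:cancel} with $v=w$ and from
Lemma~\ref{lem:gamma}. Part (iii) is Proposition~\ref{prop:adm}.

For necessity in (ii) we use the Hardy--Littlewood inequality
\cite[Appendix~A]{FS}: among nonnegative variables with given marginal laws, the
expected product is smallest when they are oppositely ordered. Thus
\[
\int_0^1e^{kF^{-1}(u)}e^{r_u}\dd u\le\E[e^{kY}e^\Gamma]\le e^{kV_0+n},
\]
which is \eqref{eq:main}.

For sufficiency, let $\theta\in[0,1]$ be the integral in \eqref{eq:main}. If
$\theta=0$, then $F$ is the point mass at $-\infty$, attained by never quoting.
Suppose that $\theta>0$. By \eqref{eq:w}, $w(0,n)$ is a continuous function of the
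deadline and tends to zero with it. Hence some deadline $T'\in(0,T]$ replaces
$w(0,n)$ by $\theta w(0,n)$. For that deadline the profile of $F$ is tight. Apply
(iii) on $[0,T']$ and post no order afterwards.
\end{proof}

\begin{remark}[Why a single constraint suffices]
In the construction, the depth at the $i$th fill is
$\kappa^{-1}\log(\lambda\,\partial\tau_i/\partial\Gamma_i)$. Up to constants, the
sum of the depths is therefore the log-Jacobian of the triangular map
$(\Gamma_i)\mapsto(\tau_i)$. The budget is the change-of-variables formula for the
integral \eqref{eq:w}, and \eqref{eq:R} is a Knothe--Rosenblatt rearrangement
\cite{Ros}. Two densities can be matched by such a map as soon as their total masses
agree.
\end{remark}

\section{Comparison of optimal quotes}\label{sec:comparison}

The correction in \eqref{eq:quoteA} is governed by the absolute risk aversion
$A=-U''/U'$.

\begin{proposition}[Risk aversion and wealth effects]\label{prop:compare}
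In Case A, suppose that $U\in C^2$.
\begin{enumerate}[label=(\roman*)]
\item If $0\le\gamma_1\le A\le\gamma_2$, then
\[
-\frac1\kappa\log\Bigl(1+\frac{\gamma_2}k\Bigr)\le\delta^U-\delta^0
\le-\frac1\kappa\log\Bigl(1+\frac{\gamma_1}k\Bigr).
\]
\item If $A$ is nonincreasing, then $\delta^U$ is nondecreasing in $z$. If $A$ is
nondecreasing, then $\delta^U$ is nonincreasing in $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $B_0'/B_0=k/(k+A\circ\Theta)$. By \eqref{eq:Bconv}, $B_{q-1}/B_q$ is a
weighted average of this function, which proves (i).

If $A$ is nonincreasing, then $B_0$ is log-convex. So is $B_q$, which is a positive
mixture of translates of $B_0$. If $A$ is nondecreasing, then $B_0$ is log-concave,
and so are its iterated integrals. Since $B_{q-1}/B_q=(\log B_q)'$ and $s$ increases
with $z$, (ii) follows.
\end{proof}

A trader with decreasing risk aversion thus becomes more passive after good fills.
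Schied and Sch\"oneborn \cite{SS} found the analogous effect in a model where the
control is the trading speed.

For CARA utility, (i) gives $\delta^U=\delta^0-\kappa^{-1}\log(1+\gamma/k)$. After
the adjustment of $J$ in Remark~\ref{rem:noise}, this is the CARA quote of
\cite{GLF,Yu} with zero terminal values. Indeed, those papers replace $C$ by
$\widehat\lambda=eC(1+\gamma/k)^{-1-k/\gamma}$, which by \eqref{eq:w} multiplies
$w(t,q)$ by $(\widehat\lambda/C)^q$.

The linear and CARA formulas remain valid with unhedged noise and with a finite
terminal penalty. We now show that this is special to them. With one unit and
unhedged noise, the HJB equation for a utility $U$ is
\begin{equation}\label{eq:HJB}
\partial_t\mathcal U+\Psi(t,1)\partial_z\mathcal U
+\frac{\sigma^2}2\partial_{zz}\mathcal U
+\max_{\delta\in\R}\lambda e^{-\kappa\delta}\bigl(U(z-a+b\delta)-\mathcal U\bigr)=0 .
\end{equation}
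The equation for net proceeds is obtained by setting $\sigma=0$. We call a solution
on $[0,T)\times\R$ \emph{separated} if the maximum is attained everywhere and
\[
\mathcal U(t,z)=K(z+h(t)),\qquad K\in C^2,\quad K'>0,\quad
h\in C^1\text{ nonconstant}.
\]
This says that remaining time is worth the same amount of cash at every level of
wealth. The value functions of \cite{Yu} have this functional form, with
$h=k^{-1}\log w(\cdot,1)$ for the relevant triangular system, and so does
\eqref{eq:valueA}.

\begin{theorem}[Limits of separation]\label{thm:rigid}
Let $U\in C^2(\R)$ be concave with $U'>0$, and let \eqref{eq:HJB} have a separated
solution. Suppose that either
\begin{enumerate}[label=(\roman*)]
\item $\sigma>0$, or
\item $\sigma=0$ and, for some $\alpha\in\R$, $\mathcal U(t,z)\to U(z-\alpha)$ for
all $z$ as $t\uparrow T$.
\end{enumerate}
Then $-U''/U'$ is constant, so $U$ is linear or CARA up to an affine change.
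\end{theorem}

The proof is in Appendix~\ref{app:rigid}.

\section{Large-inventory and large-penalty asymptotics}\label{sec:asymptotics}

\subsection{Large inventory}

The net proceeds of the risk-neutral quote fluctuate on the scale $\sqrt n/k$. No
strategy improves any fixed quantile on that scale.

\begin{proposition}[Largest improvement on the risk-neutral quote]\label{prop:large}
The maxima below are over all attainable laws $F$. For every $n$ and every
$u\in(0,1)$,
\[
\max\int_0^1\bigl(F^{-1}-F_0^{-1}\bigr)^+=\frac1{ek},\qquad
\max F^{-1}(u)-F_0^{-1}(u)=-\frac1k\log\pi_n(r_u).
\]
If $\zeta_u$ is the standard normal $u$-quantile, then for fixed $u$,
\[
-\log\pi_n(r_u)=\frac12\log(2\pi n)+\frac12\zeta_u^2+o(1),\qquad n\to\infty.
\]
\end{proposition}

\begin{proof}
The inequality $x^+\le e^{x-1}$ and \eqref{eq:main} bound the integral by $1/(ek)$.
Equality holds when $F^{-1}=F_0^{-1}+1/k$ on $[1-1/e,1)$ and $F^{-1}=-\infty$
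elsewhere, and this law satisfies \eqref{eq:main}.

Next, $F^{-1}(u)\ge y$ if and only if $\PP(Y\ge y)\ge1-u$. By
Proposition~\ref{prop:B}, this can be achieved if and only if
$n!\,e^{k(V_0-y)+n}\ge r_u^n$, which gives the second maximum.

Finally, the central limit theorem gives $r_u=n-\zeta_u\sqrt n+o(\sqrt n)$. Insert
this in $-\log\pi_n(r_u)=r_u-n\log r_u+\log n!$ and apply Stirling's formula.
\end{proof}

In particular, for every nondecreasing $1$-Lipschitz function $U$, concave or not,
the quote $\delta^0$ maximizes $\E U(Y)$ to within $1/(ek)$. This bound does not
depend on the inventory, the signal or the deadline.

\subsection{Large terminal penalty}

For a finite terminal penalty $I$ as in \cite{Yu}, the net proceeds are
$Y^I=Z_T-Q_TI(Q_T)$. Let $w^I$ solve \eqref{eq:tri} with $w^I(t,0)=1$ and
$w^I(T,q)=e^{-kqI(q)}$, and put
\[
\varepsilon_I=\frac{w^I(0,n)}{w(0,n)}-1 .
\]
By linearity, $\varepsilon_I=O(\max_{q\ge1}e^{-kqI(q)})$ when the other parameters
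are fixed.

\begin{proposition}[Finite penalties]\label{prop:penalty}
For every strategy and every $y\in\R$,
\[
0\le\PP(Y^I\ge y)-\PP(Y\ge y)\le e^{k(V_0-y)+n}\varepsilon_I .
\]
For every $U$ as in Case A, $\sup\E U(Y^I)\to v^U$ as
$\min_{q\ge1}I(q)\to\infty$, with the other parameters fixed.
\end{proposition}

The proof is in Appendix~\ref{app:penalty}. The quotes \eqref{eq:quoteA} and
\eqref{eq:quoteB} are therefore asymptotically optimal for large finite penalties.

\section{Numerical illustration}\label{sec:numerics}

Table~\ref{tab} evaluates the formulas of Propositions~\ref{prop:C} and
\ref{prop:large} at the $5\%$ level. For the risk-neutral quote,
Corollary~\ref{cor:sep} gives $\ES_p(Y)=V_0-n\pi_n(r_p)/(kp)$. By the same corollary,
one table covers every deterministic signal, running penalty and deadline.
Optimizing a tail criterion removes most of the corresponding tail loss for a single
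unit, but a much smaller share of it for a large order.

\begin{table}[h]
\centering
\begin{tabular}{r|rr|rr}
\hline
&\multicolumn{2}{c|}{$5\%$ quantile}&\multicolumn{2}{c}{$5\%$ expected shortfall}\\
$n$&quote $\delta^0$&best possible&quote $\delta^0$&best possible\\
\hline
$1$&$-2.00$&$-0.10$&$-3.00$&$-0.92$\\
$10$&$-5.71$&$-2.44$&$-7.60$&$-4.93$\\
$100$&$-17.00$&$-12.48$&$-21.74$&$-18.85$\\
\hline
\end{tabular}
\caption{Tail statistics of $k(Y-V_0)$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For complete liquidation with a deterministic signal and unrestricted quotes, one
inequality describes all laws of the proceeds net of price noise. The triangular
system supplies the budget, and the trader's preferences determine how it is spread
over outcomes. This gives explicit optimal quotes for general concave utility,
revenue targets, expected shortfall and mean--variance.

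With unhedged noise or a finite terminal penalty, separation in the sense of
Theorem~\ref{thm:rigid} survives only for linear and CARA utility. We have not
characterized the attainable laws in those settings, nor under stochastic signals or
bounded quotes.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

Put $y=z+h(t)$ and $x=z-a+b\delta$. After division by $K'(y)$, equation
\eqref{eq:HJB} becomes
\[
h'(t)+\Psi(t,1)+\frac{\sigma^2}2\frac{K''(y)}{K'(y)}
+\lambda e^{-ka-kh(t)}\frac{\mathcal H(y)}{K'(y)}=0,
\qquad
\mathcal H(y)=\max_xe^{-k(x-y)}\bigl(U(x)-K(y)\bigr).
\]
Subtract these equations at two times where $h$ takes different values. This shows
that $\mathcal H/K'$ is a constant $\eta$, and then that $\sigma^2K''/K'$ is
constant. In particular,
\begin{equation}\label{eq:envelope}
U(x)\le K(y)+\eta e^{k(x-y)}K'(y)\qquad\text{for all }x,y\in\R,
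\end{equation}
and for each $y$ equality holds at some $x=x(y)$. At such a point both partial
derivatives of the difference of the two sides vanish:
\begin{equation}\label{eq:foc}
U'(x)=k\eta e^{k(x-y)}K'(y),\qquad
\eta e^{k(x-y)}\Bigl(k-\frac{K''(y)}{K'(y)}\Bigr)=1 .
\end{equation}
The first equation shows that $\eta>0$.

\emph{Case (i).} Here $K''/K'$ is constant. The second equation in \eqref{eq:foc}
shows that $x(y)-y$ is constant. The first then shows that $U'$ is a multiple of a
translate of $K'$. Hence $U''/U'$ is constant.

\emph{Case (ii).} Choose $t_j\uparrow T$ such that $h(t_j)$ converges in
$[-\infty,\infty]$. The limit is finite, since otherwise $\lim_jK(z+h(t_j))$ would
not depend on $z$. So $K$ is a translate of $U$, and after adding a constant to $h$
we may assume that $K=U$.

Let $\xi(y)=ky-\log U'(y)$ and $\Theta=\xi^{-1}$ as before. Both are $C^1$, because
$\xi'=k-U''/U'\ge k$. The first equation in \eqref{eq:foc} reads
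\[
\xi(x(y))=\xi(y)+d,\qquad d=-\log(k\eta).
\]
In particular $x(y)$ ranges over all of $\R$. The second equation, together with
equality in \eqref{eq:envelope}, gives
\[
U(x(y))-U(y)=\frac{U'(y)}{\xi'(y)}>0 .
\]
Thus $d>0$, and the positive continuous function $m=(U\circ\Theta)'$ satisfies
\[
m(s)=\int_0^dm(s+r)\dd r,\qquad s\in\R .
\]
We now use Deny's theorem \cite{Deny}. Let $\nu$ be a positive Radon measure on $\R$
whose support generates $\R$ as a closed group. Then every nonnegative continuous
solution of $m(s)=\int m(s+r)\,\nu(\mathrm dr)$ is a mixture of exponentials
$e^{\theta s}$ with $\int e^{\theta r}\nu(\mathrm dr)=1$.

Here $\theta\mapsto\int_0^de^{\theta r}\dd r$ is strictly increasing, so
$m(s)=m_0e^{\theta s}$ for a single $\theta$. By \eqref{eq:envelope} and
\eqref{eq:foc}, with $x=x(y)$,
\[
U'(x)=k\bigl(U(x)-U(y)\bigr)=k\,m(\xi(x)-d).
\]
Taking logarithms gives $(1+\theta)\log U'(x)=\theta kx+\text{const}$ for all
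$x\in\R$. This excludes $\theta=-1$ and shows that $\log U'$ is affine. \qed

\subsection{Proof of Proposition~\ref{prop:penalty}}\label{app:penalty}

Apply Lemma~\ref{lem:cancel} to $v=w^I-w$, for which $G_0=0$ and $G_q=e^{-kqI(q)}$
for $q\ge1$. Since $\Lambda_T-N_T\ge-n$, we obtain
\begin{equation}\label{eq:incomplete}
\E\bigl[e^{kY^I}\one_{\{Q_T>0\}}\bigr]\le e^{kV_0+n}\varepsilon_I .
\end{equation}
On $\{Q_T=0\}$ we have $Y^I=Y$. The first claim follows from Markov's inequality.

The quote \eqref{eq:quoteA} always completes the liquidation, so
$\sup\E U(Y^I)\ge v^U$. For the upper bound, take any strategy. Let $s_0$, $\mu$,
$Y^*$ and $D$ be defined as in the proof of Proposition~\ref{prop:A}, and put
\[
\psi(r)=\max_{y\in\R}\Bigl\{U(y)-\frac1ke^{ky+r-s_0}\Bigr\}.
\]
This function is nonincreasing, and the maximum is attained at $y=\Theta(s_0-r)$.
Hence $\psi(\Gamma)=U(Y^*)-\mu D/k$ is integrable with mean $v^U-\mu/k$.

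Fix $R>0$. Bound $U(Y^I)$ by the definition of $\psi(r)$, with $r=\Gamma$ on
$\{Q_T=0\}$ and $r=R$ on $\{Q_T>0\}$. By \eqref{eq:budget} and
\eqref{eq:incomplete},
\[
\E U(Y^I)\le v^U+\E\bigl(\psi(R)-\psi(\Gamma)\bigr)^++\frac\mu k\,e^R\varepsilon_I .
\]
The right side does not depend on the strategy. Its middle term is at most
$\E[(\psi(0)-\psi(\Gamma))\one_{\{\Gamma>R\}}]$, which tends to zero as
$R\to\infty$. Let first $\min_{q\ge1}I(q)\to\infty$ and then $R\to\infty$. \qed

\end{document}
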